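\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remarks}[theorem]{Remarks}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Levi}{\mathcal{L}}
\newcommand{\dt}{\operatorname{det}_{\tau}}
\newcommand{\capa}{\operatorname{cap}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Components of Tracial Semicircular Distributions]
{On the Components of Tracial Operator-valued Semicircular Distributions with Unital Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

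\begin{abstract}
In this paper, we determine which probability measures occur as components of the distribution of an operator-valued semicircular random variable in a tracial von Neumann algebra, when the variance is unital and the first moment is arbitrary. They are exactly the compactly supported measures whose logarithmic potential is bounded below. Every singular measure of this kind, for instance the Cantor measure, is up to a positive factor the singular part of such a distribution, even when the first moment has an absolutely continuous distribution. The common null sets of these distributions are the sets of zero logarithmic capacity.
\end{abstract}

\maketitle

\section{Introduction}

Operator-valued semicircular random variables are the limits in Voiculescu's central limit theorem with amalgamation~\cite{Voi}. Since the work of Shlyakhtenko~\cite{Shl} they have been used to describe the spectra of large Gaussian matrices. In the scalar case they have a strong smoothing effect. Biane~\cite{Bia} showed that adding a free semicircular variable always produces a bounded density, and Belinschi~\cite{Bel} showed more generally that a free convolution of two measures which are not point masses has no singular continuous part. The operator-valued case is richer. Starting from a question of Speicher about atoms, Soltanifar~\cite{Sol} asked which measures arise from operator-valued semicircular variables. He obtained every compactly supported measure from a $B(\ell_2)$-valued variable and a vector state. He also obtained every finitely supported measure as a \emph{component} of the distribution of a matrix-valued variable with nilpotent variance.

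The variances used in \cite{Sol} are not symmetric with respect to a trace, whereas those coming from random matrices are. In the tracial setting the known results point towards regularity. Write $s=D+X$, where $D$ is the first moment and $X$ is centered with variance $\eta$. If $s$ is matrix-valued, then its Cauchy transform is algebraic by a theorem of Shlyakhtenko and Skoufranis~\cite{SS}, so there is no singular continuous part. Over an arbitrary tracial von Neumann algebra, Alt, Erd\H{o}s and Kr\"uger~\cite{Alt} proved that the distribution is absolutely continuous outside the convex hull of the spectrum of $D$. They also proved that it has a H\"older continuous density if $\eta$ is comparable to the trace. These results leave open what the singular part can be in general. Some nondegeneracy must be assumed, since $\eta=0$ gives every compactly supported measure. We use the normalization $\eta(1)=1$, under which $X$ has exactly Wigner's semicircle law.

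This paper solves the component problem for tracial semicircular variables with $\eta(1)=1$. A compactly supported probability measure is a component of such a distribution if and only if its logarithmic potential is bounded below (Theorem~\ref{th:main}). One can moreover arrange that the rest of the distribution and the distribution of $D$ are absolutely continuous, and that $\eta(b)=aba$ for a self-adjoint unitary $a$. Thus semicircular noise with unital variance can create singular continuous spectrum, and we identify the possible singular parts up to a positive factor. The result is also quantitative. Fix a bound $R\geq20$ for $\|D\|$. Then the largest mass that these distributions give to a Borel set $Z\subseteq[-1,1]$ is comparable to $1/(1-\log\capa Z)$, where $\capa$ is the logarithmic capacity. For open $Z$ the same holds for matrix-valued variables of unrestricted size (Corollary~\ref{cor:cap}).

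The necessity of the condition is the easier half. It rests on the balanced polar decomposition of Ajanki, Erd\H{o}s and Kr\"uger~\cite{AEK2,Alt}, and on a formula for the potential which in the matrix case is found in Kargin~\cite[Theorem 3.1]{Kar}. The potential of a centered matrix-valued variable at the origin was computed by Mai and Speicher~\cite{MS}. A lower bound for the potential plays the same role in the log-H\"older continuity theorem of Craig and Simon~\cite{CS} for ergodic Schr\"odinger operators, whose optimality is shown in~\cite{GK}. The main work is the converse. From the given measure we construct a plurisubharmonic function of two variables. We then turn it into the determinant of a pencil $D+ta$, using H\"ormander's $L^2$ estimate and the determinantal representation of stable polynomials in~\cite{GKVW}.

The remaining four sections contain the preliminaries, the estimates for potentials, the construction of the pencil, and the description of the components.

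\section{Preliminaries}

For background we refer to \cite{Voi,Spe} for operator-valued free probability, to \cite{Ran} for potential theory, and to \cite{Hor} for plurisubharmonic functions. We write $\C^+$, $\D$ and $\T$ for the upper half-plane, the unit disc and the unit circle. We put $\D_+=\D\cap\C^+$, and $\|z\|=\max(|z_1|,|z_2|)$ for $z\in\C^2$.

\begin{definition}
The logarithmic potential of a compactly supported finite measure $\nu$ on $\R$ is
$$U_\nu(\xi)=\int\log|\xi-\lambda|\,d\nu(\lambda)\qquad(\xi\in\C).$$
The logarithmic capacity of a Borel set $Z\subseteq\R$ is given by $\log\capa Z=\sup_\nu\int U_\nu\,d\nu$, where $\nu$ runs over the probability measures with compact support in $Z$. For a probability measure $\nu$ on $[-1,1]$ we put
$$\Lambda(\nu)=1-\inf_{\C}U_\nu=1-\inf_{[-1,1]}U_\nu .$$
\end{definition}

If $\nu$ is supported in a compact set $Z\subseteq[-1,1]$, then
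\begin{equation}\label{eq:frost}
\Lambda(\nu)\geq1-\log\capa Z\geq1 .
\end{equation}
When $\capa Z>0$, Frostman's theorem says that the first inequality is an equality for the equilibrium measure of $Z$.

The next definition is that of \cite{Sol}, with the weight required to be positive.

\begin{definition}
Let $\mu,\nu$ be probability measures on $\R$ and $c>0$. We call $\nu$ a component of $\mu$, with weight $c$, if $\mu\geq c\nu$.
\end{definition}

A tracial von Neumann algebra $(A,\tau)$ is a von Neumann algebra with a faithful normal tracial state. The distribution of a self-adjoint $b\in A$ with respect to $\tau$ is denoted by $\mu_b$.

\begin{definition}
Let $B$ be a unital von Neumann subalgebra of $(A,\tau)$, with trace preserving conditional expectation $E_B$. A self-adjoint $s\in A$ is a \emph{tracial semicircular random variable} if its $B$-valued free cumulants of order at least three vanish. We put
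$$D=E_B(s),\qquad X=s-D,\qquad \eta(b)=E_B(XbX)\quad(b\in B),$$
and call $D$ the first moment and $\eta$ the variance. The variance is \emph{unital} if $\eta(1)=1$.
\end{definition}

The variance is completely positive and satisfies $\tau(\eta(b)b')=\tau(b\eta(b'))$. The Cauchy transform $G(\xi)=E_B((\xi-s)^{-1})$ satisfies~\cite{Spe,HRS}
\begin{equation}\label{eq:dyson}
G(\xi)^{-1}=\xi-D-\eta(G(\xi))\qquad(\xi\in\C^+).
\end{equation}
If $\eta$ is unital, then $\mu_X$ is Wigner's law $\omega$ on $[-2,2]$.

All our examples have the following form. Let $D,a$ be self-adjoint elements of $(B,\tau)$ with $a^2=1$. Let $s_0$ be the identity function in $L^\infty(\omega)$, and put $s=D\otimes1+a\otimes s_0\in B\,\overline\otimes\,L^\infty(\omega)$. The $B$-valued cumulants of $a\otimes s_0$ are the scalar cumulants of $s_0$ multiplied by $ab_1a\cdots b_{n-1}a$. Hence $s$ is a tracial semicircular variable with first moment $D$ and unital variance $\eta(b)=aba$, and
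\begin{equation}\label{eq:average}
\mu_s=\int\mu_{D+ta}\,d\omega(t).
\end{equation}

The Fuglede--Kadison determinant~\cite{FK} of an invertible $b\in A$ is $\dt b=\exp\tau(\log|b|)$. It is multiplicative, and $\dt b\leq\tau(b)$ for positive $b$. Along a differentiable path we have $(\log\dt b_t)'=\Re\tau(b_t^{-1}b_t')$. For self-adjoint $b$ and $\xi\in\C^+$ we have $U_{\mu_b}(\xi)=\log\dt(\xi-b)$.

The Levi form of a real function $v$ on an open subset of $\C^2$ is
$$\Levi v(\zeta)=\sum_{j,k}\frac{\partial^2v}{\partial z_j\partial\bar z_k}\zeta_j\bar\zeta_k
=\frac14\big(\operatorname{Hess}v(\zeta,\zeta)+\operatorname{Hess}v(i\zeta,i\zeta)\big).$$
A locally integrable function agrees almost everywhere with a plurisubharmonic function exactly when $\Levi v(\zeta)\geq0$ as a distribution for every $\zeta$. Complex lines are removable for plurisubharmonic functions which are locally bounded above near them. The torus $\T^2$ is removable for bounded plurisubharmonic functions. Indeed, by Sard's theorem almost every complex line in a given direction meets $\T^2$ in a finite set, and points are removable for bounded subharmonic functions.

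We shall use two further results. The first is \cite[Theorem 4.4.2]{Hor}.

\begin{theorem}\label{th:hor}
Let $\varphi$ be plurisubharmonic on $\C^2$, and let $\gamma$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\gamma|^2e^{-\varphi}<\infty$. Then $\bar\partial v=\gamma$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|z|^2)^{-2}\leq\int|\gamma|^2e^{-\varphi}.$$
\end{theorem}

The second is \cite[Theorem 2.1]{GKVW}, which extends a theorem of Kummert. We have enlarged the matrix there by zero rows and columns.

\begin{theorem}\label{th:det}
Let $q(z_1,z_2)$ be a polynomial of degree at most $d$ in each variable, with $q(0)=1$ and no zeros in $\D^2$. Then there are a contraction $T$ and a projection $P$ of rank $d$ in $M_{2d}(\C)$ such that
$$q(z)=\det\big(1-T(z_1P+z_2(1-P))\big).$$
\end{theorem}

\section{Logarithmic Potentials of Tracial Semicircular Distributions}

In this section we obtain the restrictions imposed by the trace. They all come from the following lemma, whose argument is taken from \cite{AEK2,Alt}.

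\begin{lemma}\label{lem:polar}
Let $s$ be a tracial semicircular variable, $\xi\in\C^+$ and $G=G(\xi)$. Then $G=r^*ur$ for an invertible $r\in B$ and a unitary $u\in B$ such that the map $\mathcal T(b)=r\eta(r^*br)r^*$ is a contraction for the norm $\|b\|_2=\tau(b^*b)^{1/2}$. Moreover,
\begin{equation}\label{eq:flux}
E_B\big(X(\xi-s)^{-1}\big)=\eta(G)G,\qquad |\tau(\eta(G)G)|\leq1 .
\end{equation}
\end{lemma}

\begin{proof}
The element $W=-\Im G$ is positive and invertible. The element $Y=W^{-1/2}GW^{-1/2}$ has imaginary part $-1$, so it is normal and invertible. Put $u=Y|Y|^{-1}$ and $r=|Y|^{1/2}W^{1/2}$. Then $G=r^*ur$, and \eqref{eq:dyson} becomes $u^*=r(\xi-D)r^*-\mathcal T(u)$. Taking imaginary parts gives
$$|Y|^{-1}=(\Im\xi)\,rr^*+\mathcal T(|Y|^{-1})\geq\mathcal T(|Y|^{-1}).$$
Since $\mathcal T$ is completely positive, its powers are therefore uniformly bounded on $B$. Also, $\mathcal T$ is symmetric for the inner product defined by $\tau$. Thus for $\|b\|_2=1$ the numbers $\|\mathcal Tb\|_2^{2^n}\leq\|\mathcal T^{2^n}b\|_2$ are bounded, which gives $\|\mathcal Tb\|_2\leq1$.

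The identity in \eqref{eq:flux} follows from $X=(\xi-D)-(\xi-s)$ and \eqref{eq:dyson}. The inequality follows from $\tau(\eta(G)G)=\tau(\mathcal T(u)u)$.
\end{proof}

\begin{theorem}\label{th:nec}
Let $s=D+X$ be a tracial semicircular random variable.

(i) If the variance is unital, then $U_{\mu_s}\geq-\frac12$ on $\C$.

(ii) If $\capa Z=0$, then $\mu_s(Z)\leq\min\{\mu_D(Z),\mu_X(\{0\})\}$.

(iii) If $X\neq0$, then the absolutely continuous part of $\mu_s$ is nonzero.
\end{theorem}

\begin{proof}
(i) Differentiating \eqref{eq:dyson} and using the symmetry of $\eta$, we get
$$-\tau(G^{-1}G')+\tfrac12\big(\tau(\eta(G)G)\big)'=\tau(G).$$
Hence
\begin{equation}\label{eq:action}
U_{\mu_s}(\xi)=-\log\dt G+\tfrac12\Re\tau(\eta(G)G)\qquad(\xi\in\C^+),
\end{equation}
because both sides have the same gradient and are $\log|\xi|+o(1)$ at infinity.

Put $Q=r^*r$, so that $\dt G=\dt Q$. The map $\eta$ is unital and preserves $\tau$. By the operator concavity of the logarithm, $\dt\eta(Q)\geq\dt Q$. Consequently
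$$(\dt G)^2\leq\dt\big(Q^{1/2}\eta(Q)Q^{1/2}\big)\leq\tau(Q\eta(Q))=\tau(\mathcal T(1))\leq1 .$$
Now \eqref{eq:flux} and \eqref{eq:action} give the assertion on $\C^+$. It extends to $\C$ by symmetry and monotone convergence.

(ii) We may assume that $Z$ is compact. Put $\mu_t=\mu_{D+tX}$ for $t>0$. Applying \eqref{eq:flux} to $D+tX$ gives $|\partial_tU_{\mu_t}(\xi)|\leq1/t$ off the real axis. So $w=U_{\mu_t}-U_{\mu_1}$ is bounded there by $|\log t|$. It is harmonic at infinity and vanishes there, and $\Delta w=2\pi(\mu_t-\mu_1)$. Mollifying and integrating by parts, we find $\int_\C|\nabla w|^2\leq4\pi|\log t|$.

Since $\capa Z=0$, there are test functions $0\leq f_n\leq1$, equal to $1$ on $Z$, with supports shrinking to $Z$ and $\|\nabla f_n\|_{L^2}\to0$. Testing $\Delta w$ against them shows that $\mu_t(Z)=\mu_1(Z)$ for every $t>0$. Letting $t\to0$ gives $\mu_1(Z)\leq\mu_D(Z)$. For $\epsilon>0$ and large $t$ we have $\mu_t(Z)\leq\mu_{X+D/t}([-\epsilon,\epsilon])$. Letting $t\to\infty$ and then $\epsilon\to0$ gives $\mu_1(Z)\leq\mu_X(\{0\})$.

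(iii) By \eqref{eq:flux}, the real measure $j(Z)=\tau(X1_Z(s))$ has a bounded Cauchy transform, so it is absolutely continuous. It satisfies $|j|\leq\|X\|\mu_s$, and it is nonzero since $\int\lambda\,dj(\lambda)=\tau(Xs)=\tau(X^2)>0$.
\end{proof}

\section{Representation of Measures Using Self-adjoint Pencils}

The aim of this section is to construct a pencil $D+ta$ whose distributions contain a given measure with a weight that varies with $t$ (Theorem~\ref{th:pencil}). We first use Theorems \ref{th:hor} and \ref{th:det} to reduce this to the construction of a function.

\begin{proposition}\label{pro:rep}
Let $h$ be plurisubharmonic on $\C^2$ and pluriharmonic on $\C^+\times\C^+$, with
$$h(w)\leq\tfrac12\log^+|w_1|+\tfrac12\log^+|w_2|+O(1).$$
Suppose that $h(\xi,\xi)=U_\mu(\xi)$ on $\C^+$ for a compactly supported probability measure $\mu$ on $\R$. Then there are self-adjoint elements $D,a$ of a tracial von Neumann algebra such that $a^2=1$, $\mu_D=\mu$ and
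$$U_{\mu_{D+ta}}(\xi)=h(\xi+t,\xi-t)\qquad(\xi\in\C^+,\ t\in\R).$$
The pair $(D,a)$ is the limit in joint moments of pairs of Hermitian matrices $(D_k,a_k)$ with $\|D_k\|\leq\|D\|$ and $a_k^2=1$.
\end{proposition}

\begin{proof}
Put $w_j=i(1+z_j)/(1-z_j)$ and
$$u(z)=h(w)+\tfrac12\log|1-z_1|+\tfrac12\log|1-z_2|.$$
Then $u(z)\leq\frac12\sum_j\log(1+|z_j|)+O(1)$, so $u$ extends to a plurisubharmonic function on $\C^2$. On $\D^2$ we have $u=\Re f$ with $f$ holomorphic.

Fix $0<\epsilon<\frac14$. Let $u_\epsilon=u+\epsilon\log^+\big(\|z\|/(1-2\epsilon)\big)$, and choose $\vartheta\in C_c^\infty(\D^2)$ with $\vartheta=1$ for $\|z\|\leq1-\epsilon$. Then $\int|e^{nf}\bar\partial\vartheta|^2e^{-2nu_\epsilon}\to0$ as $n\to\infty$. Theorem~\ref{th:hor} gives functions $v_n$ such that $q_n=\vartheta e^{nf}-v_n$ is entire and
$$\int|v_n|^2e^{-2nu_\epsilon}(1+|z|^2)^{-2}\longrightarrow0 .$$
The function $q_n$ is square integrable with the weight $\prod_j(1+|z_j|)^{-n(1+2\epsilon)-4}$. By orthogonality of monomials, it is a polynomial of degree at most $n(\frac12+\epsilon)+1$ in each variable. On $\|z\|<1-2\epsilon$ the functions $v_ne^{-nf}$ are holomorphic and tend to $0$ in $L^2$. Hence $q_ne^{-nf}\to1$ uniformly on $\|z\|\leq1-3\epsilon$.

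Now take the polynomials $q_n((1-3\epsilon)z)/q_n(0)$, with $\epsilon\to0$ and $n$ large depending on $\epsilon$. We obtain polynomials $p_k$ of degree at most $d_k$ in each variable, with $p_k(0)=1$ and no zeros in $\D^2$, such that $(2d_k)^{-1}\log|p_k|\to u-u(0)$ on $\D^2$. Let $T_k,P_k$ be given by Theorem~\ref{th:det}. Let $T,P$ be their classes in a tracial ultraproduct $(B,\tau)$ of the algebras $M_{2d_k}(\C)$. With $\mathbf z=z_1P+z_2(1-P)$, we get
\begin{equation}\label{eq:udet}
u(z)-u(0)=-\Re\sum_{n\geq1}\frac{\tau((T\mathbf z)^n)}{n}=\log\dt(1-T\mathbf z)\qquad(z\in\D^2).
\end{equation}

On the diagonal, the hypothesis reads $u(z,z)-u(0)=\int\log|1-z\frac{\lambda+i}{\lambda-i}|\,d\mu(\lambda)$. Thus $\tau(T^n)=\int\big(\frac{\lambda+i}{\lambda-i}\big)^nd\mu(\lambda)$ for $n\geq0$. For $0<r<1$ it follows that
\begin{align*}
\tfrac14\tau(1-T^*T)&\leq\tau\big((1-rT^*)^{-1}(1-r^2T^*T)(1-rT)^{-1}\big)\\
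&=\Re\tau\big((1+rT)(1-rT)^{-1}\big)=\int\frac{1-r^2}{|1-r\frac{\lambda+i}{\lambda-i}|^2}\,d\mu(\lambda).
\end{align*}
The last integral tends to $0$ as $r\to1$, since $\mu$ has compact support. So $T$ is unitary, and its distribution is the image of $\mu$ under $\lambda\mapsto\frac{\lambda+i}{\lambda-i}$. Therefore $T=(D-i)^{-1}(D+i)$ for a bounded self-adjoint $D\in B$ with $\mu_D=\mu$.

With $\mathbf w=w_1P+w_2(1-P)$ we have $1-T\mathbf z=(D-i)^{-1}(D-\mathbf w)(1-\mathbf z)$. Since $\tau(P)=\frac12$ and $u(0)=U_\mu(i)$, Equation \eqref{eq:udet} becomes $h(w)=\log\dt(\mathbf w-D)$. Take $a=1-2P$. For the last assertion, put $a_k=1-2P_k$, lift $D$ to Hermitian matrices of norm at most $\|D\|$, and pass to a subsequence.
\end{proof}

For the rest of this section, $\nu$ is a probability measure on $[-1,1]$ with $\Lambda(\nu)<\infty$, and $\phi:\R\to[0,1]$ is a smooth function with compact support in $(-3,3)$. We fix a smooth $\phi_0:\R\to[0,1]$ supported in $[-2,2]$ and equal to $1$ on $[-1,1]$, and put
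$$\chi_0(x,\sigma)=\phi_0(x)\phi(\sigma),\qquad\chi=\chi_0^2 .$$
The positive constants $c,C,C_0,\dots$, and those implied by $O$ and $\asymp$, may depend on $\phi$ but not on $\nu$.

For $\xi=x+iy\in\C$ and $|\lambda|\leq2$ define
$$k(\xi,\lambda)=\log\frac{9\,|x+i(|y|+1)|}{|\xi-\lambda|}\ \geq\ \max\Big(1,\log\frac1{|\xi-\lambda|}\Big).$$
Put $\nu_0=\nu/(4\Lambda(\nu))$. We call a measure $\kappa$ \emph{admissible} if $0\leq\kappa\leq\nu_0$, or if $\kappa$ is the convolution of such a measure with a smooth probability density supported in $[-1,1]$. Considering $|x|\leq3$ and $|x|\geq3$ separately, and using $\log(9\sqrt{10})<4$, we find
\begin{equation}\label{eq:adm}
\kappa(\R)\leq\int k(x,\lambda)\,d\kappa(\lambda)\leq1\qquad(x\in\R).
\end{equation}
To an admissible $\kappa$ we attach three functions, all even in $y$. The first is
$$\Phi(\xi)=3-\int k(\xi,\lambda)\,d\kappa(\lambda).$$
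In each half-plane it is the Poisson integral of its values on $\R$, so $2\leq\Phi\leq3$. The second, $H$, is the Poisson integral of $\Phi^2|_\R$ in each half-plane. The third is $g=H-\Phi^2$. Off the real axis,
\begin{equation}\label{eq:lapg}
\Delta g=-2|\nabla\Phi|^2 .
\end{equation}
We shall multiply $H$, and not $\Phi$, by the cutoff $\chi$. The reason is that \eqref{eq:lapg} will allow us to absorb the unbounded gradient terms which the cutoff produces.

\begin{lemma}\label{lem:H}
Let $\kappa$ be admissible.

(i) For $|\xi|\leq10$ and $y\neq0$ we have $0\leq g(\xi)\leq C\Big(\int\big(|y|/|\xi-\lambda|\big)^{1/2}d\kappa(\lambda)\Big)^2$.

(ii) The distribution $\kappa^*=\frac1{2\pi}\Delta H$ is the measure $2\Phi\kappa+\gamma(x)\,dx$ on $\R$, where $\gamma$ is locally integrable and $\gamma\geq-2$.

(iii) There is a holomorphic function $K$ on $\C^+$ with $\Re K=H$, such that $|K(\xi)|\leq C$ for $|\xi|\leq10$ and $\Im K(x+i0)=\pi\kappa^*((x,15])$ for $|x|\leq10$.
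\end{lemma}

\begin{proof}
(i) Let $y>0$. The number $g(\xi)$ is the variance of $\Phi|_\R$ with respect to the harmonic measure at $\xi$. By Minkowski's inequality, it is enough to bound the variance of $k(\cdot,\lambda)$ by $Cy/|\xi-\lambda|$.

Now $k(\cdot,\lambda)$ is the real part of a holomorphic function on $\C^+$ with bounded imaginary part. By the mean value property for its square, the real and imaginary parts have the same variance. The imaginary part at $x'\in\R$ is $\arg(x'+i)-\pi1_{\{x'<\lambda\}}$. The first term is bounded and Lipschitz, so its variance is at most $Cy$. The second has variance $\vartheta(\pi-\vartheta)\leq C\sin\vartheta=Cy/|\xi-\lambda|$, where $\vartheta=\arg(\xi-\lambda)$. Since $|\xi-\lambda|\leq12$, the assertion follows.

(ii) We have $\frac1{2\pi}\Delta\Phi=\kappa-\kappa(\R)\frac{dx}{\pi(1+x^2)}$. In particular $\Phi+|y|$ is subharmonic and locally bounded. Hence $\nabla\Phi\in L^2_{\rm loc}$, and mollification gives $\Delta(\Phi^2)=2\Phi\Delta\Phi+2|\nabla\Phi|^2$ on $\C$.

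In each half-plane, $H$ is the least harmonic majorant of $\Phi^2$, so $g$ is the Green potential of the measure $\frac1\pi|\nabla\Phi|^2dx\,dy$. Adding $g$ to $\Phi^2$ replaces this measure by its balayage onto $\R$. The balayage is a superposition of harmonic measures, so it is positive and absolutely continuous. Finally, $2\Phi/\pi\leq2$.

(iii) By (ii), $H+2\pi|y|$ is subharmonic, and $4\leq H\leq9$. So $\kappa^*$ has total variation at most $C$ on $[-15,15]$. It has no atoms, by \eqref{eq:adm}. The function $H-\int_{-15}^{15}\log|\xi-\lambda|\,d\kappa^*$ is harmonic on $|\xi|<15$, even in $y$, and of $L^1$ norm at most $C$ there. It is therefore the real part of a holomorphic function which is real on the axis and bounded by $C$ on $|\xi|\leq10$. Adding $\int_{-15}^{15}\log(\xi-\lambda)\,d\kappa^*$ and continuing to $\C^+$ gives $K$.
\end{proof}

The next lemma is the main step. It corrects $\chi H$ to an almost plurisubharmonic function, with an error of the order of the distance to the real plane. Points of $\C^2$ are written $(\xi,t)=(x+iy,\sigma+i\theta)$, and $\varrho=(y^2+\theta^2)^{1/2}$.

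\begin{lemma}\label{lem:levi}
Let $0\leq\kappa\leq\nu_0$. There is a function $v$ on $\{0<\varrho<1\}$, vanishing for $(x,\sigma)\notin[-4,4]^2$, such that $v+C\varrho^2$ is plurisubharmonic, $|v|\leq C$, and
$$|v-\chi(x,\sigma)H(\xi)|\leq C\varrho\qquad(y\neq0).$$
\end{lemma}

\begin{proof}
We work in the region $|x|,|\sigma|<5$, $0<\varrho<1$, at first with an arbitrary admissible $\kappa$. For a small absolute constant $\delta\in(0,1)$ and $0<r\leq1$, define
$$m(x,r)=\sqrt r+\int\Big(1+\frac{\delta^2(x-\lambda)^2}{r^2}\Big)^{-1/4}d\kappa(\lambda).$$
Then $r\leq m\leq2$, the function $m$ increases with $r$, and $m/\sqrt r$ does not increase with $r$. With $C$ independent of $\delta$, we also have
\begin{equation}\label{eq:mder}
|\partial_x^j\partial_r^lm|\leq C\delta^jr^{-j-l}m\qquad(j+l\leq2).
\end{equation}
The integrand is at most $\min\big(1,(r/(\delta|x-\lambda|))^{1/2}\big)$. Hence \eqref{eq:adm} gives
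\begin{equation}\label{eq:dini}
\int_0^1m(x,r)\frac{dr}r\leq2+\int\Big(2+\log^+\frac1{\delta|x-\lambda|}\Big)d\kappa(\lambda)\leq5+\log\frac1\delta=:I .
\end{equation}
On $\C^2$ we write $m$ for $m(x,\varrho)$. Since $|y|\leq\varrho$, Lemma~\ref{lem:H}(i) gives
\begin{equation}\label{eq:gm}
0\leq g(\xi)\leq Cm^2 .
\end{equation}

\emph{Claim (1): There is a smooth function $p$, even in $y$, with $|p|\leq C\varrho$, $|\nabla p|\leq C$ and $\Levi p(\zeta)\geq\frac{m}{8\varrho}|\zeta|^2$.}

Put $p_0(x,r)=r\big(I-\int_r^1m(x,r')\,dr'/r'\big)$ and $p=p_0(x,\varrho)$. By \eqref{eq:dini},
$$m\leq\partial_rp_0\leq I+2,\qquad \partial_r^2p_0=\frac mr+\partial_rm\geq\frac mr .$$
So both eigenvalues of the Hessian of $p$ in the variables $(y,\theta)$ are at least $m/\varrho$. This block contributes at least $\frac m{4\varrho}|\zeta|^2$ to $\Levi p(\zeta)$. From \eqref{eq:mder} and the inequality $m(x,r')\leq m(x,r)\sqrt{r'/r}$ for $r'\geq r$, we obtain
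$$|\partial_xp_0|\leq C\delta m,\qquad|\partial_x^2p_0|+|\partial_x\partial_rp_0|\leq C\delta\,\frac mr,$$
with $C$ independent of $\delta$. Fixing $\delta$ small enough proves the claim.

\emph{Claim (2): The function $\psi=H+\varrho m\exp(-g/m^2)$ satisfies $\Levi(\chi\psi)(\zeta)\geq-C\frac m\varrho|\zeta|^2$ for $y\neq0$.}

Regard $\Psi=\varrho m\exp(-g/m^2)$ as a function of an independent variable $g$ and of $(x,y,\theta)$. Denote derivatives in $g$ by primes, and those in $(x,y,\theta)$ by $\nabla_0$. In the range \eqref{eq:gm}, the bounds \eqref{eq:mder} give
$$-\Psi'\asymp\frac\varrho m,\quad\Psi''\asymp\frac\varrho{m^3},\quad|\nabla_0\Psi|\leq Cm,\quad|\nabla_0\Psi'|\leq\frac Cm,\quad|\nabla_0^2\Psi|\leq C\frac m\varrho .$$
Since $H$ is harmonic in $\xi$, the chain rule and \eqref{eq:lapg} give
$$\Levi\psi(\zeta)=\tfrac14\big(\Psi''|\nabla g|^2-2\Psi'|\nabla\Phi|^2\big)|\zeta_1|^2+O\Big(\frac{|\nabla g|}m|\zeta_1||\zeta|+\frac m\varrho|\zeta|^2\Big).$$
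Put $Q=(|\nabla\Phi|+|\nabla g|/m)|\zeta_1|$. Using $\nabla H=2\Phi\nabla\Phi+\nabla g$, we get
$$\Levi\psi(\zeta)\geq c\frac\varrho mQ^2-CQ|\zeta|-C\frac m\varrho|\zeta|^2,\qquad|\partial\psi(\zeta)|\leq C(Q+|\zeta|),\qquad|\psi|\leq C .$$
As $\chi=\chi_0^2$, $|\nabla\chi|\leq C\chi_0$ and $m\geq\varrho$, it follows that
$$\Levi(\chi\psi)(\zeta)\geq c\frac\varrho m(\chi_0Q)^2-C\chi_0Q|\zeta|-C\frac m\varrho|\zeta|^2 .$$
Minimizing over the value of $\chi_0Q$ proves the claim.

\emph{Claim (3): For a large constant $C_0$, the function $\chi\psi+C_0p+6|y|$ extends plurisubharmonically across $y=0$.}

By the first two claims, we can choose $C_0$ so that it is plurisubharmonic for $y\neq0$. Suppose that $\kappa$ has a smooth density. Then the function is continuous, even in $y$, and smooth up to $y=0$ from each side. At $y=0+$ we have $g=0$, $\partial_yg\geq0$ and $\partial_y\Phi\geq-1$. Therefore
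$$\partial_y\psi=2\Phi\,\partial_y\Phi+\Big(1-\frac\varrho m\Big)\partial_yg\geq-6\qquad(y=0+).$$
So the $y$-derivative of $\chi\psi+C_0p+6|y|$ has a nonnegative jump, and the Levi form is a nonnegative distribution.

For a general $\kappa\leq\nu_0$, apply this to its mollifications, which are admissible. The corresponding functions $\Phi$ converge boundedly in $L^1_{\rm loc}(\R)$. Hence $\Phi,H,m$ and $p$ converge pointwise and boundedly off $y=0$, and the inequality for the Levi form passes to the limit. This proves the claim.

Finally, let $\chi_1(x,\sigma)\geq0$ be smooth, supported in $(-4,4)^2$ and equal to $1$ near $[-3,3]^2$. Put $v=\chi\psi+\chi_1\cdot(C_0p+6|y|)$. Where $\chi_1=1$, Claim (3) applies. Off the support of $\chi$, the function $v$ is $\chi_1$ times a bounded Lipschitz plurisubharmonic function, so $\Levi v(\zeta)\geq-C|\zeta|^2$. The other assertions follow from the formula for $v$.
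\end{proof}

We now transfer $v$ to a neighborhood of $\T^2$. Write $z_j=\exp(i\alpha_j-\beta_j)$ and put
\begin{equation}\label{eq:jouk}
w_j=-10(z_j+z_j^{-1}),\qquad w_1=\xi+t,\qquad w_2=\xi-t .
\end{equation}
Then $w_j=-20\cos\alpha_j\cosh\beta_j+20i\sin\alpha_j\sinh\beta_j$. On the set
$$\Omega=\{\alpha\in(\pi/3,2\pi/3)^2,\ |\beta|<\beta_0\},\qquad\beta_0=1/20,$$
the functions $\xi,t$ are holomorphic coordinates, $\varrho\asymp|\beta|$, and $\varrho<1$. If $(x,\sigma)\in[-4,4]^2$, then $|\cos\alpha_j|\leq2/5$. So we may regard $v$ as a function on $\Omega\setminus\T^2$ and extend it by zero to all $\alpha$.

Consider the convex cone
$$\Gamma=\{\beta\in\R^2:\ \beta_1+2\beta_2>0,\ 2\beta_1+\beta_2>0\}.$$
On it $\beta_1+\beta_2\geq|\beta|/\sqrt5$. At the points of $\Omega$ with $\beta\in\Gamma$, we have
\begin{equation}\label{eq:ybeta}
y\geq5(\sqrt3-1)\sinh\max(\beta_1,\beta_2)\geq c|\beta| .
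\end{equation}
At these points define
$$V=\tilde\chi\,K(\xi),\qquad\tilde\chi=\sum_{j+l\leq5}\partial_x^j\partial_\sigma^l\chi(x,\sigma)\frac{(iy)^j(i\theta)^l}{j!\,l!},$$
and extend $V$ by zero to all $\alpha$.

\begin{lemma}\label{lem:F}
Let $0\leq\kappa\leq\nu_0$. There is a power series $F(z)=\sum c_nz^n$ with $|c_n|\leq C$, where $n\in\mathbb Z^2$ runs over the cone $\Gamma^*$ spanned by $(1,2)$ and $(2,1)$, with the following properties.

(i) On the wedge $\{\beta\in\Gamma,\ |\beta|<\beta_0/2\}$, the function $S=V-F$ and its gradient are bounded by $C$. Its boundary function $S^\circ(\alpha)$ on $\T^2$ has $C^2$ norm at most $C$.

(ii) There is a plurisubharmonic function $u$ on $\C^2$ with $u=\Re F$ on $\D^2$ and $|u(z)|\leq C(1+\log^+\|z\|)$.
\end{lemma}

Such a series converges on $\mathcal R=\{|z_1^2z_2|<1,\ |z_1z_2^2|<1\}$, with bounds on compact subsets which do not depend on $\nu$. The domain $\mathcal R$ contains $\overline{\D}{}^2\setminus\T^2$ and all points with $\beta\in\Gamma$.

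\begin{proof}
(i) The form $\bar\partial\tilde\chi$ is a homogeneous polynomial of degree five in $(y,\theta)$ with smooth coefficients. By Lemma~\ref{lem:H}(iii), Cauchy's estimates and \eqref{eq:ybeta}, we have $|K^{(j)}|\leq C|\beta|^{-j}$ for $j\leq5$ on the support of $V$. Hence $\bar\partial V=K\bar\partial\tilde\chi$ has bounded derivatives up to order five. The Fourier coefficients $V_n(\beta)$ of $V$ in $\alpha$ therefore satisfy
\begin{equation}\label{eq:ode}
|V_n|\leq C,\qquad|\nabla V_n+nV_n|\leq C(1+|n|)^{-5}\qquad(\beta\in\Gamma,\ |\beta|<\beta_0).
\end{equation}
In particular $c_n=\lim_{\beta\to0}V_n(\beta)$ exists. We use these numbers, for $n\in\Gamma^*$, to define $F$.

If $n\in\Gamma^*$, then $n\cdot\beta\geq0$ on $\Gamma$. Integrating the derivative of $e^{n\cdot\beta}V_n(\beta)$ from $0$ to $\beta$ gives $|V_n(\beta)-c_ne^{-n\cdot\beta}|\leq C(1+|n|)^{-5}$.

If $n\notin\Gamma^*$, choose $\beta'\in\Gamma$ with $|\beta'|=\beta_0/2$ and $n\cdot\beta'<0$. Integrating from $\beta$ to $\beta+\beta'$ gives $|V_n(\beta)|\leq|V_n(\beta+\beta')|+C(1+|n|)^{-5}$. Since $|\beta+\beta'|\geq c$, the derivatives of $V$ up to order five are bounded at $\beta+\beta'$. Thus $|V_n(\beta)|\leq C(1+|n|)^{-5}$.

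In both cases $|S_n|\leq C(1+|n|)^{-5}$. The coefficients $S_n$ also satisfy \eqref{eq:ode}, so $|\nabla S_n|\leq C(1+|n|)^{-4}$. Summing over $\mathbb Z^2$ proves (i).

(ii) By Lemma~\ref{lem:levi} and (i), the function $v_1=v-\Re S^\circ(\alpha)+C|\beta|^2$ is plurisubharmonic on $\{0<|\beta|<\beta_0/2\}$. Since $\Re V=\chi H+O(\varrho)$, it satisfies $|v_1-\Re F|\leq C_1|\beta|$ for $\beta\in\Gamma$. Let $\ell=\log^+\|z\|=\max(0,-\beta_1,-\beta_2)$, and consider the plurisubharmonic function
$$v_2=v_1+3C_1(2\ell-\beta_1-\beta_2).$$
On $\partial\Gamma$ we have $2\ell-\beta_1-\beta_2=|\beta|/\sqrt5$. So $v_2>\Re F$ when $\beta\in\Gamma$ is near $\partial\Gamma\setminus\{0\}$. In general $|\beta|\leq\beta_1+\beta_2+4\ell$. So if $\beta\neq0$ and $12\ell\leq|\beta|$, then $\beta\in\Gamma$ and $2\ell-\beta_1-\beta_2\leq-|\beta|/2$, which gives $v_2<\Re F$.

Put $\epsilon=\beta_0/48$, and define on $\{\ell<\epsilon\}\setminus\T^2$
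$$v_3=\begin{cases}\Re F&\text{if }|\beta|\geq\beta_0/4\text{ or }z_1z_2=0,\\ \max(\Re F,v_2)&\text{if }|\beta|<\beta_0/2\text{ and }\beta\in\Gamma,\\ v_2&\text{otherwise.}\end{cases}$$
By the two comparisons above, $v_3$ is well defined and plurisubharmonic, and it equals $\Re F$ on $\D^2$. It satisfies $|v_3|\leq C_2$, because the first region is relatively compact in $\mathcal R$. Hence it extends across $\T^2$. Let $u=\max(v_3,\,4C_2\ell/\epsilon-C_2)$ where $\ell<\epsilon$, and $u=4C_2\ell/\epsilon-C_2$ where $\ell>\epsilon/2$.
\end{proof}

It remains to descend from the variables $z$ to the variables $w$ in \eqref{eq:jouk}. This step makes the operator $D$ bounded.

\begin{theorem}\label{th:pencil}
Let $\phi:\R\to[0,1]$ be smooth with compact support in $(-3,3)$. There is $c_\phi>0$ with the following property. For every probability measure $\nu$ on $[-1,1]$ with $\Lambda(\nu)<\infty$, there are self-adjoint elements $D,a$ of a tracial von Neumann algebra such that $\|D\|\leq20$, $a^2=1$ and
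$$\mu_{D+ta}=\frac{c_\phi\,\phi(t)^2}{\Lambda(\nu)}\,\nu+\rho_t\qquad(t\in\R),$$
where each $\rho_t$ is a positive absolutely continuous measure. The pair $(D,a)$ is a limit of matrices as in Proposition~\ref{pro:rep}.
\end{theorem}

\begin{proof}
By \eqref{eq:adm}, the map $f\mapsto\big(3-\int k(\cdot,\lambda)f(\lambda)\,d\nu_0(\lambda)\big)^{-1}$ acts on the Borel functions $f:[-1,1]\to[0,1]$, and it contracts the supremum distance by a factor $1/4$. Let $f$ be its fixed point, and take $\kappa=f\nu_0$. Then $\Phi f=1$ on $[-1,1]$, so Lemma~\ref{lem:H}(ii) gives
\begin{equation}\label{eq:kstar}
\kappa^*=2\nu_0+\gamma(x)\,dx,\qquad\gamma\geq-2 .
\end{equation}
Let $F$ and $u$ be given by Lemma~\ref{lem:F}. For a constant $N>0$ define
$$u_0(z)=u(z)+u(\bar z),\qquad u_1(z)=u_0(z)+N\log|2-z_1z_2| .$$
Then $u_1$ is plurisubharmonic on $\C^2$ and $u_1(\bar z)=u_1(z)$. On $\D^2$ it is the real part of $F_1(z)=F(z)+\overline{F(\bar z)}+N\log(2-z_1z_2)$.

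\emph{Claim (1): If $N$ is a large enough constant, then $u_1(z_1,\bar z_2)\leq u_1(z_1,z_2)$ on $\D_+^2$.}

The function $d(z)=u_0(z_1,\bar z_2)-u_0(z_1,z_2)$ is bounded and harmonic in each variable on $\D^2$. It is odd under conjugation of either variable. By Lemma~\ref{lem:F}(i), its boundary function is a sum of two terms. One is a $C^2$ function which is odd in each $\alpha_j$. The other is bounded and supported where $|\sin\alpha_1|,|\sin\alpha_2|\geq\sqrt3/2$. So the boundary function has modulus at most $C|\sin\alpha_1\sin\alpha_2|$. The Poisson kernel for odd functions is positive on $\D_+\times(0,\pi)$, and hence $|d(z)|\leq C\Im z_1\Im z_2$ on $\D_+^2$. The claim now follows from
$$\log\frac{|2-z_1z_2|}{|2-z_1\bar z_2|}=\frac12\log\Big(1+\frac{8\Im z_1\Im z_2}{|2-z_1\bar z_2|^2}\Big)\geq\frac14\Im z_1\Im z_2 .$$

Fix such an $N$. For every large enough constant $L$ we have
\begin{equation}\label{eq:growth}
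u_1(z)\leq L\log^+|z_1|+L\log^+|z_2|+C .
\end{equation}
We shall choose $L$ at the end. The constants $C$ below do not depend on it.

\emph{Claim (2): For $z\in\D^2$ with $z_1z_2\neq0$,}
$$u_1(z_1,1/\bar z_2)+L\log|z_2|\leq u_1(z),\qquad u_1(1/\bar z_1,1/\bar z_2)+L\log|z_1z_2|\leq u_1(z).$$
\emph{The first inequality also holds with the roles of the variables exchanged.}

For $r<1$, consider $u_1(r^2/\bar z_1,r^2/\bar z_2)+L\log(|z_1z_2|/r^2)-u_1(z)$ on $0<|z_1|,|z_2|\leq r$. It is subharmonic in each variable, bounded above by \eqref{eq:growth}, and zero when $|z_1|=|z_2|=r$. By the maximum principle it is nonpositive. Replacing $z$ by $r^2z$ and letting $r\to1$ gives the second inequality. The others follow from the same argument in one variable.

Now define, up to an additive constant,
$$h(w)=\max\Big\{\frac{u_1(z)}L-\frac12\log|z_1z_2|\ :\ w_j=-10(z_j+z_j^{-1}),\ j=1,2\Big\}.$$
Off the lines $w_j=\pm20$ this is locally a maximum of four plurisubharmonic functions. By \eqref{eq:growth} it is at most $\frac12\log^+|w_1|+\frac12\log^+|w_2|+O(1)$. So it defines a plurisubharmonic function on $\C^2$, and $h(\bar w)=h(w)$.

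For $w\in\C\setminus[-20,20]$, let $J(w)$ be the solution of $w=-10(z+z^{-1})$ in $\D$. The function $J$ maps $\C^+$ onto $\D_+$. By the two claims, for $w\in\C^+\times\C^+$ the maximum is attained at $z=(J(w_1),J(w_2))$. For instance,
$$u_1(z_1,1/z_2)+L\log|z_2|\leq u_1(z_1,\bar z_2)\leq u_1(z).$$
Thus on $\C^+\times\C^+$ the function $h$ is pluriharmonic, and
\begin{equation}\label{eq:h}
h(w)=\Re\Big(\frac1LF_1\big(J(w_1),J(w_2)\big)-\frac12\log J(w_1)-\frac12\log J(w_2)\Big)+{\rm const}.
\end{equation}
By symmetry the same formula holds on the product of the lower half-planes. Hence the subharmonic function $h(\xi,\xi)$ is harmonic off $[-20,20]$. For a suitable choice of the constant it is $\log|\xi|+o(1)$ at infinity. It is then the potential of a probability measure on $[-20,20]$. Proposition~\ref{pro:rep} now gives $D$ and $a$, with $\|D\|\leq20$.

It remains to compute $\mu_{D+ta}$. Let $f_t(\xi)$ be the holomorphic function in the parentheses of \eqref{eq:h}, evaluated at $w=(\xi+t,\xi-t)$. By Stieltjes inversion,
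$$\mu_{D+ta}=-\frac1\pi\frac d{dx}\Im f_t(x+i0).$$
The two logarithms contribute the average of two translates of the arcsine law on $[-20,20]$. Its density is at least $1/(20\pi)$ for $|x|\leq1$ and $|t|\leq3$.

Let $V_1$ be $V$ times a smooth cutoff in $\beta$ which is $1$ near $\beta=0$ and vanishes for $|\beta|\geq\beta_0/4$. By Lemma~\ref{lem:F}(i), $F-V_1$ has gradient at most $C$ on $\D^2$. Since $V_1(\bar z)=0$ for $z\in\D_+^2$, the function $F_1-V_1$ is Lipschitz on $\D_+^2$, with constant $C$. The curve
$$x\mapsto\big(J(x+t+i0),J(x-t+i0)\big)$$
is locally absolutely continuous, and has speed at most $C$ for $|x|\leq1$, $|t|\leq3$. Along it the boundary value of $\Im V_1$ is $\chi(x,t)\Im K(x+i0)$. Lemma~\ref{lem:H}(iii) and \eqref{eq:kstar} therefore give
$$\mu_{D+ta}=\frac2L\,\phi(t)^2\nu_0+\rho_t ,$$
where $\rho_t$ is an absolutely continuous real measure. For $|t|\leq3$, its density on $[-1,1]$ is at least $1/(20\pi)-C/L$. Choose $L$ so that this is positive. Outside $[-1,1]$, and also for $|t|>3$, the measure $\rho_t$ coincides with $\mu_{D+ta}$. So $\rho_t\geq0$, and the theorem holds with $c_\phi=1/(2L)$.
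\end{proof}

\section{Components of Distributions of Tracial Semicircular Random Variables}

We can now prove the main result.

\begin{theorem}\label{th:main}
For a compactly supported probability measure $\nu$ on $\R$ the following are equivalent:

(i) $\nu$ is a component of the distribution of a tracial semicircular random variable with unital variance;

(ii) the logarithmic potential $U_\nu$ is bounded below;

(iii) there is a tracial semicircular random variable $s$, with variance $\eta(b)=aba$ for a self-adjoint unitary $a$ and with $\mu_D$ absolutely continuous, such that $\mu_s=c\nu+\rho$ for some $c>0$ and some positive absolutely continuous measure $\rho$.
\end{theorem}

\begin{proof}
Clearly (iii) implies (i). Suppose that (i) holds, say $\mu_s=c\nu+\rho$ with $\rho\geq0$. By Theorem~\ref{th:nec}(i),
\begin{equation}\label{eq:upper}
c\,U_\nu(\xi)\geq-\tfrac12-\log^+(|\xi|+\|s\|).
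\end{equation}
Since $U_\nu\to+\infty$ at infinity, (ii) follows.

Suppose that (ii) holds, and first let $\nu$ be supported in $[-1,1]$. Fix $\phi$ as in Theorem~\ref{th:pencil} with $\phi(0)=0$ and $\phi(1)=1$, and let $D,a$ be given by that theorem. Then $\mu_D=\rho_0$ is absolutely continuous. By \eqref{eq:average}, the variable $s=D\otimes1+a\otimes s_0$ satisfies
\begin{equation}\label{eq:lower}
\mu_s=\frac{c_0}{\Lambda(\nu)}\,\nu+\int\rho_t\,d\omega(t),\qquad c_0=c_\phi\int\phi^2\,d\omega>0 .
\end{equation}
This is (iii).

In general, write $\nu=\sum_{j=1}^np_j\nu_j$, where $p_j>0$ and each $\nu_j$ is a probability measure on an interval of length two. Potentials are locally bounded above, so each $U_{\nu_j}$ is bounded below. Adding a scalar to $D$ in the first case gives pairs $(D_j,a_j)$ which realize $\nu_j$ as in (iii), with weights $c_j$. Take their direct sum, and give the $j$-th summand a trace proportional to $p_j/c_j$.
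\end{proof}

The constant $c_0$ in \eqref{eq:lower} is absolute, and this leads to a two-sided estimate. Let $\mathcal S_R$ denote the class of tracial semicircular variables with unital variance and $\|D\|\leq R$.

\begin{corollary}\label{cor:cap}
Let $R\geq20$ and $C_R=\frac32+\log(R+3)$, and interpret $1/\infty$ as $0$.

(i) For every probability measure $\nu$ on $[-1,1]$,
$$\frac{c_0}{\Lambda(\nu)}\leq\sup\{c\geq0:\ \mu_s\geq c\nu\text{ for some }s\in\mathcal S_R\}\leq\frac{C_R}{\Lambda(\nu)} .$$

(ii) For every Borel set $Z\subseteq[-1,1]$,
$$\frac{c_0}{1-\log\capa Z}\leq\sup_{s\in\mathcal S_R}\mu_s(Z)\leq\frac{C_R}{1-\log\capa Z}.$$
If $Z$ is open in $\R$, the same inequalities hold for the supremum over the $M_n(\C)$-valued members of $\mathcal S_R$, $n\geq1$.

(iii) A Borel set $Z\subseteq\R$ satisfies $\mu_s(Z)=0$ for every tracial semicircular variable $s$ with unital variance if and only if $\capa Z=0$.
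\end{corollary}

\begin{proof}
(i) The lower bound is \eqref{eq:lower}. For the upper bound use \eqref{eq:upper} on $[-1,1]$, together with $\|s\|\leq R+2$ and $c\leq1$.

(ii) By inner regularity it suffices to treat compact $Z$. For the upper bound apply (i) and \eqref{eq:frost} to the normalized restriction of $\mu_s$ to $Z$. For the lower bound apply \eqref{eq:lower} to the equilibrium measure of $Z$.

For the variable $s$ in \eqref{eq:lower}, the matrices of Proposition~\ref{pro:rep} give matrix-valued variables $s_k=D_k\otimes1+a_k\otimes s_0\in\mathcal S_R$ with $\mu_{s_k}\to\mu_s$ weakly. If $Z$ is open, then $\liminf_k\mu_{s_k}(Z)\geq\mu_s(Z)$, which proves the last assertion.

(iii) If $\capa Z=0$, use Theorem~\ref{th:nec}(ii). Otherwise apply Theorem~\ref{th:main} to the equilibrium measure of a compact subset of $Z$ of positive capacity.
\end{proof}

We close with some examples and with the limits of the result.

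\begin{remarks}
(i) Condition (ii) of Theorem~\ref{th:main} holds if $\nu([x-r,x+r])\leq C(\log\frac1r)^{-1-\epsilon}$ for all $x$ and all small $r$. This covers the usual Cantor measure, and also measures carried by sets of Hausdorff dimension zero. By Corollary~\ref{cor:cap}(ii), there is no bound for $\mu_s(Z)$ which tends to zero with the Lebesgue measure of $Z$ and holds for the matrix-valued members of $\mathcal S_{20}$ of all sizes.

(ii) The examples are limits of Gaussian random matrices. Let $W_k$ be a normalized $k\times k$ GUE matrix. Comparing moments shows that the expected eigenvalue distribution of $D_k\otimes1+a_k\otimes W_k$ converges to the measure \eqref{eq:lower}. So two summands, each with an absolutely continuous limit law, can produce a limit law whose singular part is a multiple of the Cantor measure.

(iii) If $\nu$ has a singular part, the algebra $B$ in Theorem~\ref{th:main}(iii) cannot be a matrix algebra, by \cite{SS} and Theorem~\ref{th:nec}(i). It cannot be commutative either. To see this, let $B$ be commutative and define a measure $\Pi$ on $\R^2$ by $\Pi(Y\times Z)=\tau(1_Y(D)1_Z(s))$. By Lemma~\ref{lem:polar}, the Cauchy transform of $Z\mapsto\int_{Y\times Z}(\lambda-x)\,d\Pi(x,\lambda)$ is
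$$\tau\big(1_Y(D)\eta(G)G\big)=\tau\big(1_Y(D)\mathcal T(u)u\big),$$
which is bounded by $1$; compare the $L^2$ bound in \cite{AEK1}. So for a Lebesgue null set $Z$, the restriction of $\Pi$ to $\R\times Z$ is carried by the diagonal. Hence $\mu_s(Z)\leq\mu_D(Z)$.

(iv) The absolutely continuous remainder in Theorem~\ref{th:main}(iii) cannot be omitted for singular $\nu$, by Theorem~\ref{th:nec}(iii). We have characterized the components, and the singular parts up to a positive factor. We do not characterize the full distributions $\mu_s$, and we have not tried to optimize the constants $c_0$ and $20$.
\end{remarks}

\end{document}
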